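# CUBE ROOT ASYMPTOTICS FOR CONSTRAINED CLASSIFICATION WITHOUT A UNIQUE OPTIMAL COMBINATION

Claude

*Autonomous unpublished manuscript*

A diagnostic test can be built from the linear combination of biomarkers with the largest empirical sensitivity at a fixed specificity. Huang and Sanda (2022) showed that the resulting loss of sensitivity is of order $n^{-2/3}$ and found its limiting distribution, provided that the optimal combination is unique and the Hessian there is nonsingular. Both provisos can fail for normal biomarkers, and we remove them. For an arbitrary set of optimal combinations from which sensitivity declines quadratically, the loss remains $O_p(n^{-2/3})$, with no logarithmic factor. When that set is a finite union of smooth manifolds, of any dimensions, we obtain the limiting distribution and show that the rate is exact. A decline of order $q$ gives the rate $n^{-q/(2q-1)}$. In the limit, the Gaussian process of the classical theory is replaced by the same process seen from its highest point along the tangent space of the optimal set.

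*Keywords and phrases:* Cube root asymptotics, Diagnostic test, Neyman–Pearson classification, Nonunique maximizer, Tangent process.

## 1. Introduction

Many diagnostic tests are useful only if they keep a prescribed specificity. A combination of biomarkers is then judged by its sensitivity at that level (e.g., Meisner et al., 2021). Huang and Sanda (2022) studied the linear combination that maximizes the empirical version of this quantity. Their main result, Theorem 3.5, extends the theory of Kim and Pollard (1990) to this two-sample problem with an estimated threshold. The coefficient converges at rate $n^{-1/3}$, and the *performance deficiency*, that is, the sensitivity lost relative to the best combination, converges at rate $n^{-2/3}$. Both limits are expressed through the maximizer of a Gaussian process with quadratic drift.

That theorem needs a unique optimal combination and a nonsingular Hessian. Its authors observed that performance matters more than the coefficient, and proved that performance is consistent without uniqueness. They gave no rate or limiting distribution in that case. Uniqueness is also assumed in the subsequent work of Huang (2026a, b), and in the bootstrap theory of Cattaneo, Jansson and Nagasawa (2020). Yet it fails in elementary models. Section 2.2 gives normal biomarkers whose optimal combinations fill a sphere.

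Much less is known without uniqueness. Two optimal tests may disagree on a positive fraction of subjects, so the usual bound on variance in terms of excess risk is false. In policy learning, Luedtke and Chambaz (2017) obtained regret $o_p(n^{-1/2})$ while allowing several optimal rules. For partially identified maximum score problems, Blevins (2015) and Seo and Otsu (2018) estimated the entire optimal set at nearly the cube root rate, which in the latter paper is $(\log n/n)^{1/3}$. Such arguments control the empirical process uniformly along the optimal set. Here they would lead to the bound $(\log n/n)^{2/3}$, but not to a limiting distribution.

In this article, we determine the exact rate and the limiting distribution. The difficulty is that the data choose the optimal combination near which the estimator settles, and choose it because the noise there is favorable. Our main tool is a selection inequality. It shows that a local event which is rare at every fixed location is also rare at the chosen one, although the number of locations grows with $n$. The resulting limit theorem contains Theorem 3.5 of Huang and Sanda (2022) as the case of a single point with quadratic decline.

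Section 2 describes the problem, Section 3 states the asymptotic results, and Section 4 applies them to normal and normal-mixture biomarkers. Section 5 discusses their scope. Proofs are in the Appendices.

## 2. The problem and the set of optimal combinations

### 2.1. Empirical utility maximization

Let $M_d=(M_{d,1},M_{d,-1}^\top)^\top\in\mathbb R^k$, $k\ge2$, be the biomarkers of a case ($d=1$) or a control ($d=0$). For a specificity level $\rho\in(0,1)$ and a coefficient $b$, put
$$F_d(t;b)=\Pr(b^\top M_d\le t),\qquad \tau(b)=\inf\{t:F_0(t;b)\ge\rho\},\qquad \phi(b)=1-F_1\{\tau(b);b\}.$$
We observe independent random samples of $n_1$ cases and $n_0$ controls, and write $n=n_1$. The empirical versions of these functions are $\hat F_d$, $\hat\tau$ and $\hat\phi$.

As in the theorem being extended, the first biomarker serves as an anchor. Thus $b=(1,h^\top)^\top$, and we use $h\in\mathbb R^{k-1}$ as the argument. Define
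$$\phi^*=\sup_h\phi(h),\qquad \mathcal H=\{h:\phi(h)=\phi^*\}.$$
Throughout, $\tilde\eta$ is any estimator with
$$\hat\phi(\tilde\eta)\ge\max_h\hat\phi(h)-o_p(n^{-2/3}).\tag{1}$$
Its performance deficiency is $\phi^*-\phi(\tilde\eta)$.

### 2.2. A binormal example

Suppose that disease shifts one biomarker and makes the others more variable:
$$M_0\sim N(0,I_k),\qquad M_1\sim N\{(\mu_1,0,\ldots,0)^\top,\operatorname{diag}(1,\varsigma^2,\ldots,\varsigma^2)\},\tag{2}$$
where $\mu_1>0$, $\varsigma>1$ and $\rho>1/2$. Let $\mu_c=(1-\varsigma^{-2})\Phi^{-1}(\rho)$, with $\Phi$ the standard normal distribution function. For $\rho=0.95$ and $\varsigma^2=2$, this is about $0.82$.

Appendix D shows that $\mathcal H$ is a sphere of dimension $k-2$ when $\mu_1<\mu_c$. When $\mu_1=\mu_c$, it is a point at which the Hessian vanishes. The existing limit theorem therefore covers only $\mu_1>\mu_c$.

## 3. Asymptotic theory

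The biomarker distributions and $k$ are fixed as $n\to\infty$. Vector norms are Euclidean unless marked otherwise. The symbol $\rightsquigarrow$ denotes weak convergence, which for processes on $\mathbb R^{k-1}$ refers to uniform convergence on compact sets.

### 3.1. Linear approximation near the optimal set

Let $f_d(t;h)$ be the density of $F_d(t;h)$, and $p_d(\cdot\mid z)$ the conditional density of $M_{d,1}$ given $M_{d,-1}=z$, where they exist.

**CONDITION 1** (Sample sizes). $n_1/n_0\to\gamma\in(0,\infty)$.

**CONDITION 2** (Thresholds and anchor). With $b$ ranging over $\|b\|_1=1$,
$$\sup_bF_0\{\tau(b)-\varepsilon;b\}<\rho<\inf_bF_0\{\tau(b)+\varepsilon;b\}\quad\text{for all }\varepsilon>0,$$
each $F_1(\cdot\,;b)$ is continuous at $\tau(b)$, and every maximizer of $\phi(b)$ has a positive first component.

**CONDITION 3** (Integrability and smoothness). For $d=1,0$, $E\|M_{d,-1}\|<\infty$. For each $\eta\in\mathcal H$, $f_0\{\tau(\eta);\eta\}>0$, and $\Pr(M_{d,1}+h^\top M_{d,-1}\le t\mid M_{d,-1})$ has bounded first and second derivatives in $t$ for $(h,t)$ near $(\eta,\tau(\eta))$.

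Write $p_{d,h}(z)=p_d\{\tau(h)-h^\top z\mid z\}$. Near $\mathcal H$, the threshold has gradient
$$\nabla\tau(h)=E\{p_{0,h}(M_{0,-1})M_{0,-1}\}/f_0\{\tau(h);h\}.\tag{3}$$
Define $\lambda(h)=f_1\{\tau(h);h\}/f_0\{\tau(h);h\}$ and
$$v_{d,\eta}(a)=E\big[\,|a^\top\{\nabla\tau(\eta)-M_{d,-1}\}|\,p_{d,\eta}(M_{d,-1})\big],\qquad v_\eta=v_{1,\eta}+\gamma\lambda(\eta)^2v_{0,\eta}.$$

**CONDITION 4** (Nondegenerate increments). $v_\eta(a)>0$ for all $\eta\in\mathcal H$ and $a\ne0$.

**REMARK 1.** All four conditions follow from the hypotheses of Theorem 3.5 of Huang and Sanda (2022), where $v_\eta(a)$ is written $V(a,a)$. We have dropped uniqueness and the Hessian assumption, and imposed the remaining local assumptions at each optimal point.

Put
$$\bar\phi(h)=1-\hat F_1\{\tau(h);h\}+\lambda(h)[\hat F_0\{\tau(h);h\}-\rho].$$
This is the approximation of Huang and Sanda (2022), except that the multiplier must now vary with $h$.

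**LEMMA 3.1.** *Under Conditions 1–4, $\mathcal H$ is nonempty and compact, and $\operatorname{dist}(\tilde\eta,\mathcal H)=o_p(1)$. Uniformly on a compact neighborhood of $\mathcal H$, $\hat\phi-\bar\phi=o_p(n^{-2/3})$ and $n^{1/2}(\bar\phi-\phi)\rightsquigarrow G$, a continuous centered Gaussian process. Almost surely, $G$ has a unique maximizer $\eta^*$ over $\mathcal H$.*

### 3.2. Convergence rate for an arbitrary optimal set

The first assertion below needs no assumption on the shape of $\mathcal H$ or the curvature of $\phi$.

**THEOREM 3.2.** *Suppose that Conditions 1–4 hold.*

*(i) For every sequence $r\to0$ with $r\ge n^{-1/3}$,*
$$\sup_h\frac{\phi(h)-\phi(\tilde\eta)}{r+\|h-\tilde\eta\|}=O_p\{(nr)^{-1/2}\}.$$

*(ii) If $\phi^*-\phi(h)\ge c\operatorname{dist}(h,\mathcal H)^q$ near $\mathcal H$, for some $c>0$ and $q\ge2$, then*
$$\operatorname{dist}(\tilde\eta,\mathcal H)=O_p(n^{-1/(2q-1)}),\qquad \phi^*-\phi(\tilde\eta)=O_p(n^{-q/(2q-1)}).$$

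*(iii) If $E\|M_{d,-1}\|^2<\infty$ for $d=1,0$, then $\nabla\phi(\tilde\eta)=O_p(n^{-1/3})$.*

With $q=2$, the rates in (ii) are those known for a unique optimum, however large or irregular $\mathcal H$ may be.

### 3.3. Weak convergence

For a limiting distribution, we require some geometric structure.

**CONDITION 5** (Geometry of the optimum). The set $\mathcal H$ is a finite disjoint union of compact $C^1$ submanifolds without boundary, with tangent space $T_\eta$ at $\eta$. Their dimensions may differ and may be zero. For some $q\ge2$,
$$\delta^{-q}\{\phi^*-\phi(\eta+\delta a)\}\to Q_\eta(a)\quad\text{as }\delta\downarrow0,$$
uniformly over $\eta\in\mathcal H$ and bounded $a$, where $Q_\eta(a)>0$ for $a\notin T_\eta$.

If $\phi$ is $C^2$ and its Hessian $H_\eta$ is negative definite on $T_\eta^\perp$, the expansion holds with $q=2$ and $Q_\eta(a)=-a^\top H_\eta a/2$.

Let $W_\eta$ be the continuous centered Gaussian process on $\mathbb R^{k-1}$ with
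$$W_\eta(0)=0,\qquad \operatorname{var}\{W_\eta(a)-W_\eta(a')\}=v_\eta(a-a').$$
It describes the noise near a fixed $\eta$. The noise near a selected $\eta$ is described by the following process.

**LEMMA 3.3.** *Under Conditions 1–5, fix $\eta\in\mathcal H$ and let $\xi_K$ maximize $W_\eta$ over $\{a\in T_\eta:\|a\|\le K\}$. Conditionally on $\|\xi_K\|\le K/2$, the finite-dimensional distributions of*
$$W_\eta(\xi_K+a)-W_\eta(\xi_K),\qquad a\in\mathbb R^{k-1},$$
*converge as $K\to\infty$ to those of a continuous process $Y_\eta$.*

The law of $Y_\eta$ depends only on $v_\eta$ and $T_\eta$. Let $\check\eta$ be any maximizer of $\hat\phi$ over $\mathcal H$, that is, an optimal combination that looks best in the sample.

**THEOREM 3.4.** *Suppose that Conditions 1–5 hold, and put $r=n^{-1/(2q-1)}$. Let $Z$ be a process that, given $\eta^*=\eta$, is distributed as $Y_\eta-Q_\eta$. Then $Z$ almost surely has a unique maximizer $U$, and jointly*
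$$\check\eta\rightsquigarrow\eta^*,\qquad r^{-q}\{\hat\phi(\check\eta+ra)-\hat\phi(\check\eta)\}\rightsquigarrow Z(a),\qquad r^{-1}(\tilde\eta-\check\eta)\rightsquigarrow U.$$
*Moreover,*
$$n^{q/(2q-1)}\{\phi^*-\phi(\tilde\eta)\}\rightsquigarrow Q_{\eta^*}(U),$$
*and this limit is almost surely positive.*

**REMARK 2.** If $\mathcal H=\{\eta\}$, then $\check\eta=\eta$, $T_\eta=\{0\}$ and $Y_\eta=W_\eta$. With a negative definite Hessian at $\eta$, Theorem 3.4 becomes Theorem 3.5 of Huang and Sanda (2022). Allowing $q>2$ at a single point is a routine extension of that result. The substance of Theorem 3.4 lies in optimal sets of positive dimension.

**REMARK 3.** When $T_\eta\ne\{0\}$, selection changes the limit, since $Y_\eta\le0$ on $T_\eta$. If $T_\eta$ is a line, the restriction of $-Y_\eta$ to it is a scaled two-sided three-dimensional Bessel process, by the classical description of Brownian motion near its maximum (Asmussen, Glynn and Pitman, 1995). Mönch (2026) constructed the analogous limit for one-parameter fractional Brownian motion with Hurst index below $1/2$. We need a multiparameter process that is maximized along a subspace and observed off it as well, so Lemma 3.3 is proved directly.

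## 4. Normal and normal-mixture biomarkers

For normal mixtures, only the anchor assumption has to be checked to obtain a rate that is polynomially faster than $n^{-1/2}$.

**COROLLARY 4.1.** *Suppose that Condition 1 holds.*

*(i) Let $M_1$ and $M_0$ be finite mixtures of nonsingular normal distributions, and let every optimal $b$ have a positive first component. Then $\nabla\phi(\tilde\eta)=O_p(n^{-1/3})$, and the deficiency is $O_p(n^{-q/(2q-1)})$ for some finite $q$.*

*(ii) In model (2), the deficiency multiplied by $n^{2/3}$ converges weakly to a positive random variable for every $\mu_1\neq\mu_c$. At $\mu_1=\mu_c$, the same holds with $n^{4/7}$.*

## 5. Discussion

Nonuniqueness leaves the order of the deficiency unchanged, but it does affect the apparent performance. The proof of Theorem 3.4 gives
$$n^{1/2}\{\hat\phi(\tilde\eta)-\phi(\tilde\eta)\}\rightsquigarrow\max_{\mathcal H}G,$$
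and this limit has positive mean as soon as $\mathcal H$ has two points. The optimism is then of order $n^{-1/2}$. Corrections calibrated to the order $n^{-2/3}$, such as those of Huang (2026b), would need modification.

Three limitations remain. First, the optimal combinations must share an anchor. Second, for optimal sets with boundaries or singular points, we have rates but no limiting distribution. Third, the results concern fixed distributions. Separate combinations whose sensitivities differ by order $n^{-1/2}$ are a known obstacle to uniform fast rates (cf. Mendelson, 2008).

## APPENDIX A: PROOFS OF RESULTS IN SECTION 3.1

We write $C,c$ for positive constants that may change, $B(x,R)$ for a closed ball, and $\sup\emptyset=-\infty$. Probability spaces are completed, and near-maximizers are selected measurably. The following published facts are used.

**(F1)** For a uniformly bounded class with polynomial uniform covering numbers, a centered sum of $N$ i.i.d. terms has expected supremum at most $CN^{1/2}$, whatever their distribution. The functional central limit theorem holds for such a class, also along distributions converging in total variation (van der Vaart and Wellner, 1996, theorems 2.14.1 and 2.8.9).

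**(F2)** Over the sets of a VC class having probability at most $\delta$, where $\delta\ge n^{-1}\log n$, empirical and true probabilities differ by $O_p\{(\delta\log n/n)^{1/2}\}$ uniformly (Boucheron, Bousquet and Lugosi, 2005, theorem 5.1).

**(F3)** Weak convergence to a tight limit is uniform over functions with a common bound and a common Lipschitz constant (van der Vaart and Wellner, 1996, section 1.12).

**(F4)** A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer (Kim and Pollard, 1990, lemma 2.6).

**Proof of Lemma 3.1.** Under Conditions 1 and 2, $\tau$ and $\phi$ are continuous on $\{\|b\|_1=1\}$ and $\sup_b|\hat\phi(b)-\phi(b)|\to0$ almost surely. This is shown, without uniqueness, in the proof of Theorem 3.1 of Huang and Sanda (2022). Compactness of the sphere and the anchor assumption give the first sentence of the lemma.

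By Condition 3, there are $\varepsilon>0$ and a compact neighborhood $\mathcal N_0$ of $\mathcal H$ such that, for $h\in\mathcal N_0$, $p_d(\cdot\mid z)$ is bounded and Lipschitz on
$$\{y:|y+h^\top z-\tau(h)|\le\varepsilon(1+\|z\|)\},\tag{4}$$
with constants free of $h$ and $z$. Hence, near the graph of $\tau$, $F_d$ is $C^1$ and $f_d$ is Lipschitz. Shrink $\mathcal N_0$ so that $f_0\ge c$ there. Then $\tau$ is $C^1$ with gradient (3), $\phi$ is $C^1$, and $\lambda$ is Lipschitz.

By (F1), $\hat\tau-\tau=O_p(n^{-1/2})$ uniformly on $\mathcal N_0$. Applying (F2) to slabs gives
$$\hat F_d(t;h)-\hat F_d\{\tau(h);h\}=f_d\{\tau(h);h\}\{t-\tau(h)\}+O_p(n^{-3/4}\log n),$$
uniformly for $h\in\mathcal N_0$ and $|t-\tau(h)|\le n^{-1/2}\log n$. For $d=0$, combine this with $\hat F_0\{\hat\tau(h)-;h\}\le\rho\le\hat F_0\{\hat\tau(h);h\}$ and solve for $\hat\tau-\tau$. Substitution into the case $d=1$ yields $\hat\phi-\bar\phi=O_p(n^{-3/4}\log n)$.

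Let $A_h=\{m:m_1+h^\top m_{-1}>\tau(h)\}$. By (F1), the limit process is
$$G(h)=G_1(A_h)-\gamma^{1/2}\lambda(h)G_0(A_h),$$
where $G_1,G_0$ are independent Brownian bridges for the laws of $M_1,M_0$.

Condition 4 forces $\lambda>0$ on $\mathcal H$. Therefore, if $\eta,\eta'\in\mathcal H$ and $G(\eta)-G(\eta')$ has variance zero, then $A_\eta$ and $A_{\eta'}$ coincide almost surely under both laws. With $a=\eta'-\eta$, this implies $\tau(\eta')-\tau(\eta)=a^\top z$ for almost every $z$ with $p_{d,\eta}(z)>0$. By (3), the common value is $a^\top\nabla\tau(\eta)$. Thus $v_\eta(a)=0$, so $a=0$, and (F4) applies. $\square$

## APPENDIX B: PROOFS OF RESULTS IN SECTION 3.2

**A Poisson version.** Extend each sample to an infinite i.i.d. sequence and keep its first $N_d$ members, where $N_d$ is an independent Poisson variable with mean $n_d$. Labeled by $d$, these points form a Poisson process $\Pi$ on $\{1,0\}\times\mathbb R^k$. Put $\Delta=(\Pi-E\Pi)/n$ and
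$$g_h(d,m)=c_d(h)\{I(m\in A_h)-\Pr(M_d\in A_h)\},\qquad X(h)=\phi(h)+\Delta g_h,$$
where $c_1(h)=1$ and $c_0(h)=-(n/n_0)\lambda(h)$.

The difference $n(X-\bar\phi)$ consists of centered sums of $|N_d-n_d|=O_p(n^{1/2})$ terms. By (F1) and Lemma 3.1,
$$\sup_{\mathcal N_0}|\hat\phi-X|=o_p(n^{-2/3}).\tag{5}$$

Let $\mathcal F$ consist of the functions that, for each $d$, have the form $\alpha I_A+\alpha'$, with $A$ an open half-space and $|\alpha|,|\alpha'|\le C_0$. Take $C_0$ large enough that $\mathcal F$ contains every $g_h$. This class satisfies (F1) and is invariant under affine bijections. The norm of a process on $\mathcal F$ is the supremum norm. In particular, $\|\Delta\|=O_p(n^{-1/2})$.

**Local noise.** Let $L\ge1$ bound $\|\nabla\tau\|$ on $\mathcal N_0$. Centers $x$ will lie in a fixed compact neighborhood of $\mathcal H$ interior to $\mathcal N_0$. Given $x$ and $R>0$, introduce the coordinates
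$$\iota(d,m)=(d,s,z),\qquad s=\{m_1+x^\top m_{-1}-\tau(x)\}/R,\qquad z=m_{-1},$$
and the region $S(x,R)=\{|s|\le L+\|z\|\}$.

By (4), $E\Pi\{S(x,R)\}\le CnR$ for small $R$, and hence for all $R$. For small $R$, this region contains the symmetric difference of $A_h$ and $A_x$ whenever $h\in B(x,R)$.

With $\sigma_R=(R/n)^{1/2}$, define
$$\mathbb G_{x,R}(f)=\sigma_R^{-1}\Delta\{(f\circ\iota)I_{S(x,R)}\},\quad f\in\mathcal F,\qquad g_h^{x,R}=g_h\circ\iota^{-1}.$$
Let $\mathcal O_{x,R}$ be the $\sigma$-field of the points outside $S(x,R)$. It is independent of the points inside. For every $h\in\mathcal N_0$,
$$\Delta g_h-\sigma_R\mathbb G_{x,R}(g_h^{x,R})\quad\text{is }\mathcal O_{x,R}\text{-measurable}.\tag{6}$$

For $\|a\|\le1$ and small $R$, let
$$W_{x,R}(a)=\sigma_R^{-1}\Delta\{c_d(x)(I_{A_{x+Ra}}-I_{A_x})\}.$$
This is a function of $\mathbb G_{x,R}$. Since $\lambda$ and $\phi$ are Lipschitz,
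$$|W_{x,R}(a)|\le2\|\mathbb G_{x,R}\|,\qquad |\Delta(g_{x+Ra}-g_x)-\sigma_RW_{x,R}(a)|\le CR\|\Delta\|.\tag{7}$$

For $\eta\in\mathcal H$, let $\nu_\eta$ be the finite measure on $\{|s|\le L+\|z\|\}$ whose $d$th part is $\gamma^{d-1}p_{d,\eta}(z)\,ds\,\Pr(M_{d,-1}\in dz)$. Let $\mathbb W_\eta$ be Gaussian white noise with control measure $\nu_\eta$, indexed by $\mathcal F$. With $\bar c_1=1$ and $\bar c_0=-\gamma\lambda(\eta)$, we realize $W_\eta$ on the unit ball as
$$W_\eta(a)=\mathbb W_\eta\big(\bar c_d\,[I\{s>a^\top(\nabla\tau(\eta)-z)\}-I(s>0)]\big).$$

Finally, put $\theta=(2d-1)\operatorname{sign}(s)$ and $\Theta_\eta(f)=\int f\theta\,d\nu_\eta$. Regression on $\mathbb W_\eta(\theta)$ gives
$$\mathbb W_\eta=V\Theta_\eta+\mathbb W'.\tag{8}$$
Here $V$ is normal and independent of $\mathbb W'$. Its variance is the reciprocal of the mass of $\nu_\eta$, and so is bounded below on $\mathcal H$. A tight centered Gaussian law charges every ball about the origin. Consequently,
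$$\Pr(\|\mathbb W_\eta-t\Theta_\eta\|<1)>0\quad\text{for all }t.\tag{9}$$

**LEMMA B.1.** *Under Conditions 1–4, the following hold.*

*(i) If $nR\ge1$ and $S\subset S(x,R)$ is a fixed measurable set, then*
$$E\exp\{2\sigma_R^{-1}\sup_{f\in\mathcal F}|\Delta(fI_S)|\}\le C.$$

*(ii) If $x\to\eta\in\mathcal H$, $R\to0$ and $nR\to\infty$, then $(\mathbb G_{x,R},W_{x,R})\rightsquigarrow(\mathbb W_\eta,W_\eta)$ in the supremum norms.*

*(iii) There are $\kappa>0$ and $\epsilon_0\in(0,1/8]$ such that, for each $\eta\in\mathcal H$, all large $n$, and $x,h,h'$ sufficiently close to $\eta$,*
$$\Theta_\eta(g_h^{x,R})-\Theta_\eta(g_{h'}^{x,R})\ge\kappa\quad\text{if }\|h-x\|\le\epsilon_0R\text{ and }\|h'-x\|\ge R.$$

Part (iii) says that shifting the local noise in the direction $\Theta_\eta$ favors the combinations close to $x$ over all the more distant ones at once.

**Proof.** (i) Let $N=\Pi(S)$, so that $EN\le CnR$. Given $N$, $n\Delta(fI_S)$ is a centered i.i.d. sum plus a term bounded by $C|N-EN|$. By (F1) and the bounded differences inequality, the conditional exponential moment is at most
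$$\exp\{C+CN/(nR)+C|N-EN|/(nR)^{1/2}\}.$$
The Poisson moment generating function bounds its expectation.

(ii) The image under $\iota$ of $E\Pi/(nR)$, restricted to $S(x,R)$, converges to $\nu_\eta$ in total variation, by (4) and dominated convergence. Condition on the number of points, apply (F1), and use the central limit theorem for that number. This gives $\mathbb G_{x,R}\rightsquigarrow\mathbb W_\eta$. The functions indexing $W_{x,R}(a)$ converge in $L_2(\nu_\eta)$ to those indexing $W_\eta(a)$, uniformly in $a$. Asymptotic equicontinuity gives the joint convergence.

(iii) Write $h=x+tRe$ with $\|e\|=1$ and $t\ge0$. In the local coordinates,
$$A_x=\{s>0\},\qquad A_h=\{s>te^\top(\nabla\tau(\bar h)-z)\}$$
for some $\bar h$ between $x$ and $h$. Therefore $\Theta_\eta(g_x^{x,R})-\Theta_\eta(g_h^{x,R})$ equals
$$\sum_d\lambda(\eta)^{1-d}E\Big[p_{d,\eta}(M_{d,-1})\min\big\{t|e^\top(\nabla\tau(\bar h)-M_{d,-1})|,\ L+\|M_{d,-1}\|\big\}\Big]+o(1).$$
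The error is uniform in $R$ as $x,h\to\eta$ and $n\to\infty$.

For $t\le\epsilon_0$, this expression is at most $C\epsilon_0+o(1)$. For $t\ge1$, it is at least $v_{1,\eta}(e)+\lambda(\eta)v_{0,\eta}(e)-o(1)$. By Condition 4 and compactness, $v_{1,\eta}(e)+\lambda(\eta)v_{0,\eta}(e)$ has a positive minimum over $\eta$ and $e$. Call it $3\kappa$, and choose $\epsilon_0$ with $C\epsilon_0\le\kappa$. $\square$

**The selection inequality.** Let $\mathcal A$ be a nonempty closed set near $\mathcal H$, let $\mu$ be a deterministic continuous function on it, and put $X^\mu(h)=\mu(h)+\Delta g_h$. An *$R$-net* is a maximal $\epsilon_0R$-separated subset of $\mathcal A$. Call a net point $x$ *active* if
$$\sup_{\mathcal A\cap B(x,R)}X^\mu\ge\sup_{\mathcal A}X^\mu-\sigma_R.$$

**LEMMA B.2.** *Under Conditions 1–4, there are a compact neighborhood $\mathcal N$ of $\mathcal H$ and constants $\delta_0,C>0$ with the following property. Let $R\le\delta_0$, $nR\ge1/\delta_0$ and $\mathcal A\subset\mathcal N$, with $\mu$ arbitrary. Suppose that random variables $\Xi_x$, indexed by an $R$-net, satisfy*
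$$|\Xi_x|\le I(x\text{ is active}),\qquad |E(\Xi_x\mid\mathcal O_{x,R})|\le\alpha.$$
*Then $\sum_x|E\Xi_x|\le C\alpha^{1/2}$. In particular, if events $\Omega_x$ satisfy $\Pr(\Omega_x\mid\mathcal O_{x,R})\le\alpha$, then*
$$\Pr(\Omega_x\text{ occurs for some active }x)\le C\alpha^{1/2}.\tag{10}$$

**Proof.** Let $\pi_x=\Pr(x\text{ is active}\mid\mathcal O_{x,R})$. Since $\min(\alpha,\pi_x)\le(\alpha\pi_x)^{1/2}$, it suffices to prove
$$\sum_xE\pi_x^{1/2}\le C.\tag{11}$$
We first fix $\eta\in\mathcal H$ and find $\delta>0$ such that (11) holds whenever $\mathcal A\subset B(\eta,\delta)$, $R\le\delta$ and $nR\ge1/\delta$. Only the separation of the net will be used.

*Step 1: a scale at which the noise is moderate.* For $j\ge0$, put $R_j=4^jR/\epsilon_0$ and $S_j=S(x,R_j)$, with $S_{-1}=\emptyset$. The variables
$$\zeta_j=\sigma_{R_j}^{-1}\sup_{f\in\mathcal F}|\Delta(fI_{S_j\setminus S_{j-1}})|$$
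are independent, and $\|\mathbb G_{x,R_j}\|\le\bar\zeta_j:=\sum_{i\le j}2^{i-j}\zeta_i$.

Let $J$ be the first $j$ with $\bar\zeta_j\le\Lambda$. If $J\ge j\geq1$, then $2\sum_{i<j}\zeta_i\ge\sum_{i<j}\bar\zeta_i>\Lambda j$. By Lemma B.1(i), we can fix $\Lambda$, independently of $\delta$, so that
$$\Pr(J\ge j)\le(Ce^{-\Lambda})^j\le64^{-kj}.\tag{12}$$

Define $X_j(h)=\mu(h)+\Delta(g_hI_{S_j^c})$ and
$$D_{x,j}=\Big\{\sup_{\mathcal A}X_j-\sup_{\mathcal A\cap B(x,R)}X_j\le(2\Lambda+1)\sigma_{R_j}\Big\}.$$
If $x$ is active and $J=j$, then $D_{x,j}$ occurs. Hence
$$\pi_x^{1/2}\le\sum_jI(D_{x,j})\Pr(J=j\mid\mathcal O_{x,R})^{1/2}.$$
In each term, the first factor depends on the points outside $S_j$, and the second on those in $S_j\setminus S(x,R)$. Independence, Jensen's inequality and (12) give
$$E\pi_x^{1/2}\le\sum_j8^{-kj}\Pr(D_{x,j}).\tag{13}$$

*Step 2: few points can satisfy $D_{x,j}$.* We claim that
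$$\sum_x\Pr(D_{x,j})\le C4^{kj}.\tag{14}$$
If $R_j>\delta$, the net itself has at most $C4^{kj}$ points. Suppose then that $R_j\le\delta$, and set $t=(2\Lambda+4)/\kappa$.

By (9) and Lemma B.1(ii), we can choose $\delta$ so small that the event $\|\mathbb G_{x,R_j}-t\Theta_\eta\|<1$ has probability at least $c>0$ for all the $x,R_j,n$ under consideration. We also take $\delta$ small enough for Lemma B.1(iii) to apply.

This event is independent of $D_{x,j}$. When it occurs, the noise in $S_j$ favors every point of $\mathcal A\cap B(x,R)$ over every point of $\mathcal A$ at distance at least $R_j$ from $x$. The margin is at least $(t\kappa-2)\sigma_{R_j}=(2\Lambda+2)\sigma_{R_j}$. Thus, with probability at least $c\Pr(D_{x,j})$,
$$\sup_{\mathcal A\cap B(x,R)}X^\mu>\sup_{h\in\mathcal A:\ \|h-x\|\ge R_j}X^\mu(h).$$
Two net points at distance $2R_j$ or more cannot both satisfy this inequality. At most $C4^{kj}$ therefore satisfy it simultaneously, which proves (14). Together, (13) and (14) give (11).

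*Step 3: covering $\mathcal H$.* Cover $\mathcal H$ by finitely many balls $B(\eta_i,\delta_i/3)$, with $\delta_i$ as above. Put $\mathcal N=\bigcup_iB(\eta_i,\delta_i/2)$ and $\delta_0=\min_i\delta_i/2$. A point of $B(\eta_i,\delta_i/2)$ that is active for $\mathcal A$ is also active for $\mathcal A\cap B(\eta_i,\delta_i)$. Sum the local bounds over $i$. $\square$

**Proof of Theorem 3.2.** Take $\mathcal A=\mathcal N$ and $\mu=\phi$. Since $\sigma_r\ge n^{-2/3}$, (1) and (5) show that, with probability tending to one, $\tilde\eta\in\mathcal N$ and $X(\tilde\eta)\ge\sup_{\mathcal N}X-\sigma_r$.

For each $j\ge0$ with $R_j=2^jr\le\delta_0$, the point $x_j$ of an $R_j$-net nearest to $\tilde\eta$ is then active. By Lemma B.1(i) and (10), some active point has $\|\mathbb G_{x,R_j}\|>t2^{j/2}$ with probability at most $C\exp(-t2^{j/2})$. Summing over $j$ gives
$$\max_j2^{-j/2}\|\mathbb G_{x_j,R_j}\|=O_p(1).$$

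For $\|h-\tilde\eta\|\le\delta_0/4$, take the least $j$ with $R_j\ge2\|h-\tilde\eta\|$. Both $h$ and $\tilde\eta$ lie in $B(x_j,R_j)$, and $R_j\le r+4\|h-\tilde\eta\|$. Apply (7), noting that $2^{j/2}\sigma_{R_j}=R_j(nr)^{-1/2}$. For more distant $h$, use $\|\Delta\|=O_p(n^{-1/2})$. We obtain
$$\sup_{h\in\mathcal N}\frac{|\Delta(g_h-g_{\tilde\eta})|}{r+\|h-\tilde\eta\|}=O_p\{(nr)^{-1/2}\}.\tag{15}$$

For $h\in\mathcal N$, part (i) now follows from $\phi(h)-\phi(\tilde\eta)\le\sigma_r+|\Delta(g_h-g_{\tilde\eta})|$. This inequality also gives $\phi^*-\phi(\tilde\eta)=O_p(n^{-1/2})$. That covers $h\notin\mathcal N$, whose distance from $\tilde\eta$ is bounded below with probability tending to one.

For (ii), take $r=n^{-1/(2q-1)}$, so that $(nr)^{-1/2}=r^{q-1}$. With $D=\operatorname{dist}(\tilde\eta,\mathcal H)$, part (i) yields
$$cD^q\le\phi^*-\phi(\tilde\eta)\le O_p(r^{q-1})(r+D).$$
Hence $D=O_p(r)$ and the deficiency is $O_p(r^q)$.

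For (iii), note that $\nabla\phi(h)=E[p_{1,h}(M_{1,-1})\{M_{1,-1}-\nabla\tau(h)\}]$. By (3), (4) and the second moments, this is Lipschitz near $\mathcal H$. Apply (i) with $r=n^{-1/3}$ to a step of length $r$ along the gradient. It gives $r\|\nabla\phi(\tilde\eta)\|-Cr^2\le O_p(r^2)$. $\square$

## APPENDIX C: PROOFS OF RESULTS IN SECTION 3.3

We show that the fine structure at a Gaussian maximum is asymptotically uncorrelated with any fixed random variable, and that near-maximizers form a single small cluster. Lemma B.2 then allows these facts to be combined across locations.

A *test function* is a map $\psi(y)=\psi_0\{y(a_1),\ldots,y(a_I)\}$, where $\psi_0$ is smooth, takes values in $[0,1]$ and has bounded gradient. We always take $K\ge4\max_i\|a_i\|$.

Fix $\eta\in\mathcal H$ and a subspace $T$, and write $W=W_\eta$. Let $\xi$ maximize $W$ over the unit ball of $T$; it is unique by (F4). Define
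$$W^K(a)=K^{1/2}\{W(\xi+a/K)-W(\xi)\},\qquad \alpha_K(\eta)=E\{\psi(W^K)\mid\|\xi\|\le1/2\},$$
$$\Psi_{\eta,K}=I(\|\xi\|\le1/2)\{\psi(W^K)-\alpha_K(\eta)\}.$$
For $T=T_\eta$, self-similarity identifies $W^K$ with the process in Lemma 3.3.

**LEMMA C.1.** *We have $\Pr(\|\xi\|<1/2)>0$. If $T\ne\{0\}$, then $\xi$ has a bounded density on $\{u\in T:\|u\|<3/4\}$. Moreover, $\Psi_{\eta,K}\to0$ weakly in $L_2$ as $K\to\infty$.*

The proof uses a translation argument that relates the location of a maximum to the probability of staying negative. This idea, like the use of a Cameron–Martin shift in Appendix B, is familiar from Molchan (1999).

We also use an inequality of Brascamp and Lieb (1976, theorem 4.1). If a standard normal vector is conditioned to lie in a convex set of positive probability, a smooth function $f$ of it has variance at most $\sup\|\nabla f\|^2$. This form follows from theirs by approximating the indicator of the set with smooth log-concave functions.

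**Proof.** On the event in (9), $W(a)\le2-3\kappa t\|a\|$ for $\|a\|\le1$. A large $t$ gives the first assertion.

Let $l=\dim T$, and let $\mathbb L_N$ be a cubic lattice in $T$ of mesh $1/N$. The maximizer $\xi^{(N)}$ of $W$ over $\mathbb L_N\cap B(0,1)$ converges to $\xi$ almost surely. Let $D_N^u$ be the event that $W(u+\cdot)-W(u)\le0$ on $\mathbb L_N\cap B(0,1/4)$.

These events have equal probabilities. For $u\in\mathbb L_N\cap B(0,1/8)$ they are almost surely disjoint. Thus
$$\Pr(D_N^0)\le CN^{-l},\qquad \{\xi^{(N)}=u\}\subset D_N^u\quad\text{for }\|u\|\le3/4.\tag{16}$$
This proves the density bound, and also shows that $\Pr(D_N^0)>0$ for large $N$.

For the last assertion, it suffices to consider sequences with $K_{j+1}\ge2K_j$. Put $\psi_j(W)=\psi\{K_j^{1/2}W(\cdot/K_j)\}$. Because $v_\eta$ is a norm,
$$0\le\operatorname{cov}\{W(a),W(a')\}\le\min\{v_\eta(a),v_\eta(a')\}.$$
The covariance between an argument of $\psi_j$ and an argument of $\psi_{j'}$ is therefore between $0$ and $C2^{-|j-j'|/2}$.

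Consider a finite sum $\sum_j\beta_j\psi_j(W)$. Represent the values of $W$ appearing in it and in $D_N^0$ as linear forms in a standard normal vector. Then $D_N^0$ is convex, and the squared gradient of the sum is at most
$$C\sum_{j,j'}|\beta_j\beta_{j'}|2^{-|j-j'|/2}\le C\sum_j\beta_j^2.$$
The same bound thus holds for its variance given $D_N^0$.

Let $b_{j,N}=E\{\psi_j(W)\mid D_N^0\}$. Sum over the at most $CN^l$ values of $\xi^{(N)}$ in $B(0,3/4)$, using (16) and stationarity of increments. This gives
$$E\Big[\Big(\sum_j\beta_j\big[\psi_j\{W(\xi^{(N)}+\cdot)-W(\xi^{(N)})\}-b_{j,N}\big]\Big)^2;\ \|\xi^{(N)}\|\le\tfrac34\Big]\le C\sum_j\beta_j^2.$$

Along a subsequence of $N$, $b_{j,N}\to b_j$ for every $j$. Put $\Psi_j'=I(\|\xi\|\le1/2)\{\psi(W^{K_j})-b_j\}$. Fatou's lemma gives $E(\sum_j\beta_j\Psi_j')^2\le C\sum_j\beta_j^2$. By duality,
$$\sum_j\{E(\Psi_j'\Upsilon)\}^2\le CE\Upsilon^2\quad\text{for every }\Upsilon\in L_2.$$
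So $\Psi_j'\to0$ weakly. Taking $\Upsilon=1$ shows that $\alpha_{K_j}(\eta)-b_j\to0$, which completes the proof. $\square$

From now on, $r=n^{-1/(2q-1)}$, so that $\sigma_r=r^q$. We use three choices of $(\mathcal A,\mu)$:

- (a) $\mathcal A=\mathcal N$ and $\mu=\phi$;
- (b) $\mathcal A=\mathcal H$ and $\mu=\phi^*$;
- (c) $\mathcal A=\mathcal H$ and $\mu(h)=-n^{-1/2}r^{-1/4}\|h-\eta_0\|$, for a fixed $\eta_0\in\mathcal H$.

The penalty in (c) is strong enough to select $\eta_0$, but is negligible over distances of order $r$. In each case, write
$$\mathcal M(t)=\{h\in\mathcal A:X^\mu(h)\ge\sup_{\mathcal A}X^\mu-t\sigma_r\}.$$

**LEMMA C.2.** *For fixed $t>0$, any random point of $\mathcal M(t)$ converges weakly to $\eta^*$ in cases (a) and (b), and to $\eta_0$ in case (c). In all three cases, for $t,D>0$,*
$$\limsup_n\Pr\{\operatorname{diam}\mathcal M(t)>Dr\}\le Ct^{1/2}D^{-1/4}.\tag{17}$$

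Ota (2026) gives sharp moment bounds for near-maximizer sets of general Gaussian processes. For a Gaussian analogue of $X^\mu$, they give diameter of order $r^{1/2}$. We need order $r$ in probability.

**Proof.** We have $n^{1/2}\Delta g_h\rightsquigarrow G(h)$ uniformly, and $n^{1/2}\sigma_r\to0$. Use an almost sure representation. In (a) and (b), every limit point of $\mathcal M(t)$ lies in $\mathcal H$ and maximizes $G$ there, so it equals $\eta^*$. In (c), it equals $\eta_0$.

This proves the first claim. It also provides deterministic $\delta_n\to0$, with $\delta_n/r\to\infty$, such that with probability tending to one $\mathcal M(t)$ has diameter at most $\delta_n$ and lies within $\delta_n$ of $\mathcal H$.

Put $R=Dr/2$ and $\epsilon=t\sigma_r/\sigma_R=t(2/D)^{1/2}$. We may assume $\epsilon\le1$. On the event just described, suppose that $\operatorname{diam}\mathcal M(t)>2R$. Then some active point $x$ of an $R$-net, within $2\delta_n$ of $\mathcal H$, has $|\Gamma_x|\le\epsilon$, where
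$$\Gamma_x=\sigma_R^{-1}\Big\{\sup_{\|h-x\|\le\epsilon_0R}X^\mu(h)-\sup_{R\le\|h-x\|\le2\delta_n}X^\mu(h)\Big\}$$
and both suprema are over $h\in\mathcal A$. Points $x$ for which the second set is empty can be ignored.

Given $\mathcal O_{x,R}$, (6) expresses $\Gamma_x$ as a 2-Lipschitz function $\Gamma$ of $\mathbb G_{x,R}$. Any sequence of these points $x$ has a subsequence converging to some $\eta\in\mathcal H$. Along it, Lemma B.1(iii) eventually gives
$$\Gamma(y+u\Theta_\eta)\ge\Gamma(y)+\kappa u\quad\text{for all }y\text{ and }u\ge0,$$
whatever the outside points are.

Conditioning on $\mathbb W'$ in (8) now shows that $\Pr\{|\Gamma(\mathbb W_\eta)|\le2\epsilon\}\le C\epsilon$. By Lemma B.1(ii) and (F3),
$$\Pr(|\Gamma_x|\le\epsilon\mid\mathcal O_{x,R})\le C\epsilon+o(1),$$
uniformly in $x$ and in the outside points. Apply (10). $\square$

**LEMMA C.3.** *Take $T=T_\eta$ in the definition of $\alpha_K(\eta)$. In case (b) or (c), let $\eta_n\in\mathcal M(t_n)$ with $t_n=o_p(1)$, and let $\eta^\circ$ be its limit from Lemma C.2. Then*
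$$Y_n(a)=\sigma_r^{-1}\Delta(g_{\eta_n+ra}-g_{\eta_n})$$
*is asymptotically tight, with continuous limit points. For every test function $\psi$ and continuous $\chi:\mathcal H\to[0,1]$, the following limits exist and are equal:*
$$\lim_nE\{\chi(\eta_n)\psi(Y_n)\}=\lim_KE\{\chi(\eta^\circ)\alpha_K(\eta^\circ)\}.\tag{18}$$

**Proof.** Fix $K$, put $R=Kr$, and take an $R$-net of $\mathcal H$.

*Step 1: tightness.* The net point $x_n$ nearest to $\eta_n$ is active with probability tending to one. With $u=(\eta_n-x_n)/R$, (7) gives
$$Y_n(a)=K^{1/2}\{W_{x_n,R}(u+a/K)-W_{x_n,R}(u)\}+o_p(1)$$
uniformly for $\|a\|\le K/2$. By Lemma B.1(ii) and compactness, $W_{x,R}$ is asymptotically equicontinuous, uniformly over deterministic $x\in\mathcal H$. Inequality (10) transfers this property to $x_n$. Since $Y_n(0)=0$ and $K$ is arbitrary, tightness follows.

*Step 2: a fixed location.* For $x\in\mathcal H$, choose $\xi_x$, as a function of $W_{x,R}$, to maximize $W_{x,R}$ within $1/n$ over $\{u:\|u\|\le1,\ x+Ru\in\mathcal H\}$. As $x\to\eta$, this set converges in Hausdorff distance to the unit ball of $T_\eta$. Hence
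$$(\mathbb G_{x,R},W_{x,R},\xi_x)\rightsquigarrow(\mathbb W_\eta,W_\eta,\xi),\tag{19}$$
and $\Pr(\|\xi\|=1/2)=0$ by Lemma C.1.

We use an elementary fact. If functions on a compact set satisfy $f_n(x_n)\to f(\eta)$ whenever $x_n\to\eta$, then $f$ is continuous and $f_n\to f$ uniformly. Applied through (19) to the numerator and denominator of $\alpha_K$, it shows that $\alpha_K$ is continuous.

Define $\Psi_x=0$ if $\|\xi_x\|>1/2$, and otherwise
$$\Psi_x=\psi\big(K^{1/2}\{W_{x,R}(\xi_x+\cdot/K)-W_{x,R}(\xi_x)\}\big)-\alpha_K(x).$$
Let $\Upsilon$ range over the 1-Lipschitz functions bounded by 1, and put
$$e_K(\eta)=\sup_\Upsilon|E\{\Psi_{\eta,K}\Upsilon(\mathbb W_\eta)\}|.$$
By (19), (F3) and the same fact, $e_K$ is continuous and
$$\sup_\Upsilon|E\{\Psi_x\Upsilon(\mathbb G_{x,R})\}|=e_K(x)+o(1)\quad\text{uniformly in }x\in\mathcal H.\tag{20}$$

By tightness of $\mathbb W_\eta$ and the Arzelà–Ascoli theorem, the variables $\Upsilon(\mathbb W_\eta)$ form a relatively compact subset of $L_2$. Lemma C.1 therefore gives $e_K(\eta)\to0$ for each $\eta$ as $K\to\infty$. Also $0\le e_K\le1$.

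*Step 3: Lipschitz selection weights.* Fix $\epsilon\in(0,1)$. For each net point, define
$$w_x=\min\Big[1,\ \frac1{\epsilon\sigma_R}\Big\{\sup_{\mathcal H}X^\mu-\sup_{\mathcal H\setminus B(x,R/4)}X^\mu\Big\}\Big],\qquad \omega_x=\frac{w_x}{\max(1,\sum_{x'}w_{x'})}.$$
If $w_x>0$, the supremum over $\mathcal H\cap B(x,R/4)$ equals that over $\mathcal H$, so $x$ is active.

Any two points with positive weight are within $R/2$ of each other. Thus at most $C$ weights are positive at once. It follows that $\omega_x$ is $C/\epsilon$-Lipschitz in the path $X^\mu/\sigma_R$. By (6) and (20),
$$|E(\omega_x\Psi_x\mid\mathcal O_{x,R})|\le C\epsilon^{-1}\{e_K(x)+o(1)\}.\tag{21}$$

Always $\sum_x\omega_x\le1$. If $\operatorname{diam}\mathcal M(\epsilon K^{1/2})\le R/8$, some $w_x$ equals 1, and so $\sum_x\omega_x=1$. By (17), equality fails with probability at most $C\epsilon^{1/2}+o(1)$, where $C$ does not depend on $K$.

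*Step 4: summing over locations.* On $\mathcal H\cap B(x,R)$, the variation of $\mu$ and the remainder in (7) are $o_p(\sigma_r)$, uniformly in $x$. Hence there is a positive $t_n'=o_p(1)$ such that, whenever $\omega_x>0$, the set $\mathcal M(t_n')$ contains $\eta_n$, $x+R\xi_x$ and a point of $B(x,R/4)$.

By (17), $\operatorname{diam}\mathcal M(t_n')=o_p(r)$. Uniformly over these $x$, we therefore have
$$\|\xi_x\|\le1/4+o_p(1),\qquad x+R\xi_x-\eta_n=o_p(r).$$
Step 1 and (7) then give $\Psi_x=\psi(Y_n)-\alpha_K(\eta_n)+o_p(1)$. All these variables are bounded, so
$$\big|E[\chi(\eta_n)\{\psi(Y_n)-\alpha_K(\eta_n)\}]\big|\le C\epsilon^{1/2}+\sum_x|E(\omega_x\Psi_x)|+o(1).$$

By (21) and Lemma B.2, the terms with $e_K(x)\le\epsilon^2$ contribute at most $C\epsilon^{1/2}+o(1)$. The others contribute at most
$$\epsilon^{-2}E\sum_x\omega_xe_K(x)\le\epsilon^{-2}Ee_K(\eta^\circ)+o(1).$$
Consequently,
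$$\limsup_n\big|E\{\chi(\eta_n)\psi(Y_n)\}-E\{\chi(\eta^\circ)\alpha_K(\eta^\circ)\}\big|\le C\epsilon^{1/2}+\epsilon^{-2}Ee_K(\eta^\circ).$$
The right side vanishes as $K\to\infty$ and then $\epsilon\to0$. On the left, the first expectation does not involve $K$ and the second does not involve $n$. Both are therefore Cauchy, and they have the same limit. $\square$

**Proof of Lemma 3.3.** Apply Lemma C.3 in case (c), with $\chi=1$. Test functions determine the law of a continuous process. Thus $Y_n$ converges weakly to a continuous process $Y_{\eta_0}$, and $E\psi(Y_{\eta_0})=\lim_K\alpha_K(\eta_0)$ for every $\psi$. This is the assertion. Since each $\alpha_K$ is continuous, the law of $Y_\eta$ is also measurable in $\eta$. $\square$

**Proof of Theorem 3.4.** *The process.* By (5), $\eta_n=\check\eta$ is admissible in case (b) of Lemma C.3. Dominated convergence in (18) gives $(\check\eta,Y_n)\rightsquigarrow(\eta^*,Y)$, where $Y$ has the law of $Y_\eta$ given $\eta^*=\eta$. By (5) and Condition 5, uniformly on compact sets,
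$$Z_n(a):=r^{-q}\{\hat\phi(\check\eta+ra)-\hat\phi(\check\eta)\}=Y_n(a)-Q_{\check\eta}(a)+o_p(1).$$
As a locally uniform limit of continuous functions, $Q$ is jointly continuous. Hence $(\check\eta,Z_n)\rightsquigarrow(\eta^*,Z)$.

*The maximizer.* If $\eta$ is a point of $\mathcal H$ nearest to $h$, then $h-\eta\perp T_\eta$. The unit normal bundle is compact, so Condition 5 implies the hypothesis of Theorem 3.2(ii). Thus $\tilde\eta$ is within $O_p(r)$ of $\mathcal H$. Applying (15) at a nearest point gives
$$\sup_{\mathcal N}X-\sup_{\mathcal H}X=O_p(\sigma_r).$$
Both $\tilde\eta$ and $\check\eta$ therefore lie in $\mathcal M\{O_p(1)\}$ of case (a), with probability tending to one. By (17), $U_n=(\tilde\eta-\check\eta)/r$ is tight.

Consider a subsequence along which $(\check\eta,Z_n,U_n)\rightsquigarrow(\eta^*,Z,U)$. By (1), $U$ maximizes $Z$. By (5) and the portmanteau theorem, the probability that $Z$ has another maximizer farther than $D$ from $U$ is at most
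$$\limsup_n\Pr\{\operatorname{diam}\mathcal M(t)>Dr\}$$
in case (a), for every $t>0$. Letting $t\to0$ in (17) shows that this probability is zero.

So $U$ is the unique maximizer of $Z$, and the whole sequence converges. Condition 5 then gives
$$r^{-q}\{\phi^*-\phi(\tilde\eta)\}=Q_{\check\eta}(U_n)+o_p(1)\rightsquigarrow Q_{\eta^*}(U).$$

*Positivity.* Since $Z_n\le0$ on $(\mathcal H-\check\eta)/r$, we have $Z\le0$ on $T_{\eta^*}$. Hence $Q_{\eta^*}(U)=0$ implies $\max Z=0$. Suppose that the latter event has probability $\alpha>0$.

Because $\sigma_r^{-1}\{\sup_{\mathcal N}X-X(\check\eta)\}\rightsquigarrow\max Z$, there are $\epsilon_n\to0$, with $\epsilon_n\ge1/\log n$, such that
$$\liminf_n\Pr\Big\{\sup_{\mathcal N}X-X(\check\eta)\le\epsilon_n\sigma_r\Big\}\ge\alpha.$$
Put $R=\epsilon_nr$. Then $\epsilon_n\sigma_r=\epsilon_n^{1/2}\sigma_R$, and $\phi^*-\phi\le CR^q=C\epsilon_n^{q-1/2}\sigma_R$ within distance $R$ of $\mathcal H$.

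By (7), with probability at least $\alpha-o(1)$, the point $x$ of an $R$-net of $\mathcal H$ nearest to $\check\eta$ is active in case (b) and satisfies
$$\sup_{\|a\|\le1}W_{x,R}(a)-\sup_{\|u\|\le1/2,\ x+Ru\in\mathcal H}W_{x,R}(u)\le2\epsilon_n^{1/2}.\tag{22}$$

For deterministic $x\to\eta$ in $\mathcal H$, the left side converges weakly to
$$\sup_{B(0,1)}W_\eta-\sup_{T_\eta\cap B(0,1/2)}W_\eta.$$
A compact submanifold of $\mathbb R^{k-1}$ without boundary has dimension below $k-1$, so $T_\eta$ is a null set. By Lemma C.1 with $T=\mathbb R^{k-1}$, the last difference is almost surely positive.

Thus (22) has probability $o(1)$, uniformly over deterministic $x\in\mathcal H$. It is also independent of $\mathcal O_{x,R}$. Inequality (10) forces $\alpha=0$, a contradiction. $\square$

## APPENDIX D: PROOFS OF RESULTS IN SECTION 4

**Proof of Corollary 4.1.** (i) The functions $F_d(t;b)$ are jointly continuous and strictly increasing in $t$, which gives Condition 2. Each $p_d(\cdot\mid z)$ is a mixture of normal densities whose variances do not depend on $z$. It is therefore positive and bounded, with bounded derivative. Also $M_{d,-1}$ has a density and all moments. Conditions 3 and 4 follow, and Theorem 3.2(iii) applies.

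By the analytic implicit function theorem, $\tau$ and $\phi$ are real analytic. The Łojasiewicz inequality states that, on a compact set, the absolute value of a real analytic function is at least a positive multiple of a power of the distance to its zero set (Bierstone and Milman, 1988, section 6). Applied to $\phi^*-\phi$, it gives the hypothesis of Theorem 3.2(ii).

(ii) Let $u=b_1/\|b\|$ and $z_\rho=\Phi^{-1}(\rho)$. Then $\phi(b)=\Phi\{\ell(u)\}$, where
$$\ell(u)=\frac{\mu_1u-z_\rho}{\{\varsigma^2-(\varsigma^2-1)u^2\}^{1/2}},\qquad \ell'(u)=\frac{\varsigma^2(\mu_1-\mu_cu)}{\{\varsigma^2-(\varsigma^2-1)u^2\}^{3/2}}.$$
The unique maximizer on $[-1,1]$ is $u^*=\min(1,\mu_1/\mu_c)>0$. The anchor assumption therefore holds, and in the anchored coordinates $u=(1+\|h\|^2)^{-1/2}$.

If $\mu_1<\mu_c$, then $\mathcal H$ is the sphere of radius $\{(\mu_c/\mu_1)^2-1\}^{1/2}$. Since $\ell''(u^*)<0$, Condition 5 holds with $q=2$.

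If $\mu_1\ge\mu_c$, then $\mathcal H=\{0\}$ and $1-u\sim\|h\|^2/2$ as $h\to0$. For $\mu_1>\mu_c$, $\ell'(1)>0$ gives $q=2$. For $\mu_1=\mu_c$, $\ell'(1)=0>\ell''(1)$ gives $q=4$. Theorem 3.4 applies in each case. $\square$
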